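# The Cost of a Prescribed Stationarity Constant in Stochastic Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for Probabilistic Iterative Hard Thresholding asserts that limit points are $\bar L$-stationary for some unspecified $\bar L$. We determine what it costs to prescribe this constant. Consider a strongly convex objective with $L$-Lipschitz gradient and condition number at most $\kappa$, where $\kappa\ge10$. Let the initial gap be at most $\Delta$ and the gradient variance at most $\sigma^2$, and let $\Lambda=\bar L/L>1$. For randomized methods that query feasible points, and for sufficiently small $\epsilon$, the minimax number of samples needed to bring the fixed-point residual below $\epsilon$ is of order
$$\frac{L\Delta}{(\Lambda^2-1)\epsilon^2}\Big(1+\frac{\sigma^2}{(\Lambda-1)^2\epsilon^2}\Big),$$
up to factors depending only on $\kappa$. The worst case is taken over all dimensions and sparsity levels. The same order holds for methods with unrestricted queries when $\Lambda\le\sqrt\kappa/9$. At $\bar L=L$ there is no dimension-free bound, even with exact gradients.

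## 1 Introduction

We study the number of samples needed to reach a stationary point of
$$\min\ f(x):=\mathbb E[F(x,\xi)]\qquad\text{s.t.}\quad x\in C_K:=\{x\in\mathbb R^n:\|x\|_0\le K\},\tag{1}$$
where $\nabla f$ is $L$-Lipschitz. This is the basic model for fitting a predictor that uses at most $K$ features.

Beck and Eldar [4] organized the optimality conditions of (1) into a hierarchy. A point is $\bar L$-stationary if it is a fixed point of Iterative Hard Thresholding [6] with stepsize $1/\bar L$. The strength of this condition lies in the constant. Every minimizer satisfies it for all $\bar L>L$, whereas satisfying it for *some* $\bar L$ is only basic feasibility, the weakest condition in the hierarchy.

Bergamaschi, Cristofari, Kungurtsev and Rinaldi [5] combined hard thresholding with the probabilistic models of [8]. Their main theorem states that limit points are almost surely $\bar L$-stationary for some $\bar L$. It gives no rate and no bound on $\bar L$. We ask how small a constant any method can guarantee with a given number of samples.

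The closest upper bound is due to Xu, Jin and Yang [14]. They prove an $O(\epsilon^{-4})$ sample bound for mini-batch proximal gradient with a nonconvex regularizer. Their criterion, at a point with $K$ nonzero entries, involves only the gradient on the support.

The closest lower bounds are $\Omega(L\Delta\epsilon^{-2})$ by Carmon et al. [7] and $\Omega(L\Delta\sigma^2\epsilon^{-4})$ by Arjevani et al. [2]. They apply to (1) with $K=n$, where $\bar L$ plays no role, and they need a nonconvex $f$. For unconstrained convex problems, about $\epsilon^{-2}$ samples suffice [9]. The recent bounds of [11] concern deterministic methods, nonconvex objectives and convex constraints. Other results on sparse convex problems address objective values, either over a convex domain [1] or with an enlarged support [3, 12, 13].

Write $\Lambda=\bar L/L$ and
$$\mathcal B:=\frac{L\Delta}{(\Lambda^2-1)\epsilon^2}\Big(1+\frac{\sigma^2}{(\Lambda-1)^2\epsilon^2}\Big).\tag{2}$$
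We consider methods that query only points of $C_K$, as the method of [5] does, and measure accuracy by the fixed-point residual. Theorem 1 shows that $\mathcal B$ is the dimension-free minimax complexity over strongly convex objectives with any fixed bound $\kappa\ge10$ on the condition number. It holds for every $\Lambda>1$, provided $\epsilon^2\le cL\Delta/\Lambda^6$. The hard instances have $K$ polynomially large in the parameters.

Thus every prescribed constant, however large, brings back the nonconvex rate $\epsilon^{-4}$ on well-conditioned problems, although an unspecified constant costs only about $\epsilon^{-2}$ samples. As $\bar L\downarrow L$, the two terms of (2) exceed the bounds of [7] and [2] by factors of order $(\Lambda-1)^{-1}$ and $(\Lambda-1)^{-3}$. Theorem 2 removes the restriction on queries when $\Lambda$ is close to $1$ or at most $\sqrt\kappa/9$, and it treats $\bar L=L$.

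The lower bounds use three known devices: chains that reveal one direction at a time [7], Bernoulli noise that delays each revelation [2], and smoothed maxima of affine functions [10]. The usual random rotations are unavailable because they do not preserve $C_K$. We construct chains that advance through forced exchanges of support, which is what allows $f$ to be strongly convex.

Section 2 fixes the model. Section 3 gives an algorithm attaining (2), and Section 4 proves the lower bounds and the main theorems. Section 5 lists what remains open.

## 2 Background

**Definitions and Preliminaries.** We write $[m]=\{1,\dots,m\}$. Subscripts denote components or subvectors, and superscripts denote iterates. The $K$-th largest of the numbers $|x_i|$ is $M_K(x)$. The set $P_{C_K}(x)$ of Euclidean projections consists of the vectors obtained by keeping $K$ entries of largest magnitude and setting the others to zero.

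**Optimality Conditions.** Following [4], $x\in C_K$ is *$\bar L$-stationary* if $x\in P_{C_K}(x-\nabla f(x)/\bar L)$. Equivalently, $\nabla f(x)$ vanishes on $\operatorname{supp}x$ and $\|\nabla f(x)\|_\infty\le\bar LM_K(x)$. The point is *basic feasible* if this holds for some $\bar L$. We quantify the condition by the norm of the gradient mapping.

**Definition 1.** The *fixed-point residual* of $x\in C_K$ is
$$R_{\bar L}(x)=\bar L\operatorname{dist}\big(x,\,P_{C_K}(x-\nabla f(x)/\bar L)\big).$$

**Lemma 1.** Let $R_{\bar L}(x)\le\epsilon$ and $z=\bar Lx-\nabla f(x)$. There is a set $U$ of $K$ indices such that
$$\|\nabla_Uf(x)\|\le\epsilon,\qquad \|x_{U^c}\|\le\epsilon/\bar L,\qquad |z_i|\ge|z_j|\quad(i\in U,\ j\notin U).\tag{3}$$

*Proof.* Let $U$ be the set kept by the projection of $z/\bar L$ nearest to $x$. Then $R_{\bar L}(x)^2=\|\nabla_Uf(x)\|^2+\bar L^2\|x_{U^c}\|^2$. ∎

**Oracle Model.** An instance consists of $n$, $K$, a point $x^0\in C_K$, the function $F$ and the law of $\xi$.

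**Assumption 1.** The function $f$ is $(L/\kappa)$-strongly convex with $L$-Lipschitz gradient, and $f(x^0)-\min_{C_K}f\le\Delta$. For all $x$, we have $\mathbb E\nabla F(x,\xi)=\nabla f(x)$ and $\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

A call at $x$ returns $F(x,\xi)$ and $\nabla F(x,\xi)$ for a fresh sample $\xi$. A method knows $n$, $K$, $x^0$ and all parameters, and it may be adaptive and randomized. It is *feasible* if all its calls are at points of $C_K$.

**Definition 2.** $N_{\rm all}$ is the least $N$ for which some method, on every instance satisfying Assumption 1, makes at most $N$ calls and returns $x\in C_K$ with $R_{\bar L}(x)\le\epsilon$ with probability at least $2/3$. $N_{\rm feas}$ is the same quantity for feasible methods.

**Remark 1.** An unspecified constant is cheap. Fix $S\supseteq\operatorname{supp}x^0$ with $|S|=K$. Mini-batch gradient descent on $S$ reaches $\|\nabla_Sf\|\le\epsilon/2$, with constant probability, in $O_\kappa\big((1+\sigma^2/\epsilon^2)\log(2+L\Delta/\epsilon^2)\big)$ calls. After a small perturbation that makes all entries in $S$ nonzero, $R_{\bar L}=\|\nabla_Sf\|\le\epsilon$ for all sufficiently large $\bar L$.

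**The Clipped Iteration.** The method of [5] forms $x^k-t_kg^k$ from a gradient estimate $g^k$, with $t_k\|g^k\|\le\delta_k\le\delta_{\max}$, and keeps the set $I_k$ of the $K$ largest entries. It accepts the result only if $\|g^k_{I_k}\|\ge\eta_2\delta_k$ and the estimated decrease is at least $\eta_1\|g^k_{I_k}\|\delta_k$.

This method guarantees no prescribed constant. Take $n=2$, $K=1$, exact estimates and $x^0=(s,0)$ with $s>\delta_{\max}$. For $f(x)=\frac12\|x-(s,rs)\|^2$ with $r>0$, we have $I_k=\{1\}$ and $g^k_{I_k}=0$. The method stays at $x^0$, which is $\bar L$-stationary only for $\bar L\ge r$.

For $f(x)=-\eta_1x_1-x_2$ and the same start, the decrease is $t_k\eta_1^2<\eta_1^2\delta_k$. Every step is rejected, at a point that is not basic feasible. The convergence statement in the arXiv version of [5] therefore needs a modified acceptance test. Nothing below relies on that statement.

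## 3 Two-Stage Hard Thresholding Algorithm

In this section we take $L=1$, so that $\bar L=\Lambda$. This amounts to dividing $F$, $\Delta$, $\sigma$ and $\epsilon$ by $L$, which leaves $\mathcal B$ unchanged.

**Penalized Thresholding Step.** Given $S\subseteq[n]$ and $\lambda\ge0$, let $\psi(u)=\lambda|\operatorname{supp}u\setminus S|$ and $\Phi=f+\psi$. Let $g^k$ be the mean of $B$ sampled gradients at $x^k$, and let $e^k=g^k-\nabla f(x^k)$, so that $\mathbb E\|e^k\|^2\le\sigma^2/B$. For $\delta>0$, the step is
$$x^{k+1}\in\arg\min_{u\in C_K}\ \langle g^k,u-x^k\rangle+\tfrac{1+2\delta}2\|u-x^k\|^2+\psi(u).\tag{4}$$
The objective is separable, so the step is computed by sorting. For $\lambda=0$ it is ordinary hard thresholding. The next two lemmas adapt the descent argument of [14].

**Lemma 2.** For every $u\in C_K$,
$$\Phi(x^{k+1})+\tfrac\delta2\|x^{k+1}-x^k\|^2\le f(x^k)+\langle\nabla f(x^k),u-x^k\rangle+\tfrac{1+3\delta}2\|u-x^k\|^2+\psi(u)+\tfrac1\delta\|e^k\|^2.$$

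*Proof.* Let $d=x^{k+1}-x^k$. Smoothness and Young's inequality give
$$f(x^{k+1})\le f(x^k)+\langle g^k,d\rangle+\tfrac{1+\delta}2\|d\|^2+\tfrac1{2\delta}\|e^k\|^2.$$
Add $\psi(x^{k+1})+\frac\delta2\|d\|^2$ to both sides and use the minimality in (4). Then apply $\langle e^k,u-x^k\rangle\le\frac\delta2\|u-x^k\|^2+\frac1{2\delta}\|e^k\|^2$. ∎

Let $\mathrm{HT}(x,\lambda,G,\eta)$ be the following routine. It sets $S=\operatorname{supp}x$ and $\delta=1/2$. Starting from $x$, it performs $M=\lceil1728G/\eta^2\rceil$ steps (4) with $B=1+\lfloor3504\sigma^2/\eta^2\rfloor$. It returns one of the $M$ new iterates uniformly at random.

**Lemma 3.** Let $y=\mathrm{HT}(x,\lambda,G,\eta)$. There is a random vector $w$ with the following properties.

1. $w=0$ on $\operatorname{supp}y$, and $\|w\|_\infty\le2M_K(y)+2\sqrt\lambda$. If $\|y\|_0<K$, then also $w=0$ on $S$.
2. If $\Phi(x)-\min_{C_K}\Phi\le G$, then $\|\nabla f(y)-w\|\le\eta$ with probability at least $11/12$.
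3. If $\eta^2\le G$, then $\mathbb E\Phi(y)\le\Phi(x)+G$.

*Proof.* Write $y=x^{k+1}$, $q=x^k-g^k/2$ and $w=2(y-q)$. The point $y$ minimizes $\|u-q\|^2+\psi(u)$ over $C_K$, so $y=q$ on its support.

Let $j\notin\operatorname{supp}y$. Inserting $q_j$, and deleting a smallest entry if the support is full, cannot lower this objective. Hence $q_j^2\le M_K(y)^2+\lambda$. If the support is not full and $j\in S$, the insertion is free, so $q_j=0$. This proves part 1.

Lemma 2 with $u=x^k$ gives
$$\tfrac14\|x^{k+1}-x^k\|^2\le\Phi(x^k)-\Phi(x^{k+1})+2\|e^k\|^2.\tag{5}$$
Since $\|\nabla f(y)-w\|\le3\|x^{k+1}-x^k\|+\|e^k\|$, we obtain
$$\|\nabla f(y)-w\|^2\le72\big(\Phi(x^k)-\Phi(x^{k+1})\big)+146\|e^k\|^2.$$
Averaging over $k$ bounds the expectation by $72G/M+146\sigma^2/B\le\eta^2/12$. Markov's inequality gives part 2. Summing (5) gives $\mathbb E\Phi(y)\le\Phi(x)+2M\sigma^2/B\le\Phi(x)+G$, which is part 3. ∎

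**Algorithm Description.** For moderate $\Lambda$, mini-batch hard thresholding suffices. For large $\Lambda$, we first work at a coarse accuracy proportional to $\Lambda\epsilon$. We then refine the point while charging for new indices, which keeps the iterates close to it. Finally we lift the few small entries that remain.

**Algorithm 1.** Let $\Lambda_0=640\kappa^{3/2}$.

If $\Lambda\le\Lambda_0$, run (4) from $x^0$ with $\lambda=0$, $\delta=(\Lambda-1)/4$ and
$$M=\Big\lceil\frac{48\Lambda^2\Delta}{(\Lambda-1)\epsilon^2}\Big\rceil,\qquad B=1+\Big\lfloor\frac{192\Lambda^2\sigma^2}{(\Lambda-1)^2\epsilon^2}\Big\rfloor.$$
Return one of $x^0,\dots,x^{M-1}$ uniformly at random.

If $\Lambda>\Lambda_0$, set $\epsilon'=\epsilon/8$ and $\eta=\epsilon'\Lambda/\Lambda_0$, and proceed as follows.

1. Compute $x=\mathrm{HT}(x^0,0,\Delta,\eta)$ and $a=M_K(x)$.
2. Compute $y=\mathrm{HT}(x,4\kappa a^2,2\kappa\eta^2,\epsilon')$. If $a=0$, return $\hat y=y$.
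3. Extend $\operatorname{supp}y$ to a set $V$ of size $K$, using indices from $\operatorname{supp}x$.
4. Let $\vartheta=16\sqrt\kappa\,a/\Lambda$. Replace each $y_i$ with $i\in V$ and $|y_i|<\vartheta$ by $\vartheta$, and return the result $\hat y$.

**Proposition 1.** Suppose Assumption 1 holds, $\Lambda>1$ and $\epsilon^2\le L\Delta/\Lambda^6$. Algorithm 1 is feasible and makes $O_\kappa(\mathcal B)$ calls. With probability at least $2/3$, its output has $R_{\bar L}\le\epsilon$.

*Proof.* For every $x\in C_K$ and $u\in P_{C_K}(x-\nabla f(x)/\Lambda)$, comparing $u$ with $x$ gives
$$\langle\nabla f(x),u-x\rangle+\tfrac\Lambda2\|u-x\|^2\le0.\tag{6}$$

*Case 1: $\Lambda\le\Lambda_0$.* Apply Lemma 2 with $u$ the projection that defines $R_\Lambda(x^k)$. Since $1+3\delta=\Lambda-\delta$, inequality (6) yields
$$\frac{\delta}{2\Lambda^2}R_\Lambda(x^k)^2\le f(x^k)-f(x^{k+1})+\frac{\|e^k\|^2}\delta.$$
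The output therefore satisfies $\mathbb ER_\Lambda^2\le2\Lambda^2\Delta/(\delta M)+2\Lambda^2\sigma^2/(\delta^2B)\le\epsilon^2/3$. Markov's inequality gives the success probability, and $MB=O_\kappa(\mathcal B)$.

*Case 2: $\Lambda>\Lambda_0$.* Let $S=\operatorname{supp}x$. With probability at least $11/12$, Step 1 yields a vector $w$ with $w_S=0$, $\|w\|_\infty\le2a$ and $\|\nabla f(x)-w\|\le\eta$. Condition on such an outcome, and let $\Phi$ be the penalized objective of Step 2.

For $u\in C_K$ and $d=u-x$, strong convexity gives
$$f(u)-f(x)\ge\langle w,d\rangle-\eta\|d\|+\tfrac1{2\kappa}\|d\|^2.$$
The product $w_jd_j$ vanishes unless $j\in\operatorname{supp}u\setminus S$. For such $j$ we have $w_jd_j+d_j^2/(4\kappa)\ge-4\kappa a^2$, which the penalty offsets. Also $\eta\|d\|\le\|d\|^2/(8\kappa)+2\kappa\eta^2$. Hence
$$\Phi(u)-\Phi(x)\ge\tfrac1{8\kappa}\|u-x\|^2-2\kappa\eta^2.\tag{7}$$

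All parts of Lemma 3 now apply to Step 2. Call its vector $w'$. Part 3 and (7) give $\mathbb E\|y-x\|^2\le32\kappa^2\eta^2$. With overall probability at least $3/4$, we therefore have
$$\|y-x\|\le20\kappa\eta,\qquad\|\nabla f(y)-w'\|\le\epsilon'.$$

Suppose $a>0$ and Step 4 changes $r$ entries. Then $y$ has exactly $K-r$ entries of magnitude at least $\vartheta$. So at least $r$ indices $i\in S$ have $|y_i|<\vartheta\le a/2$, and $ra^2/4\le\|y-x\|^2$. It follows that
$$\|\hat y-y\|\le\vartheta\sqrt r\le640\kappa^{3/2}\eta/\Lambda=\epsilon'.$$

Whether or not $a=0$, we obtain $\|\nabla f(\hat y)-w'\|\le2\epsilon'$ and $w'=0$ on $\operatorname{supp}\hat y$. Moreover,
$$\|w'\|_\infty\le2M_K(y)+4\sqrt\kappa\,a\le\tfrac\Lambda2M_K(\hat y).$$
Thus $\hat y\in P_{C_K}(\hat y-2w'/\Lambda)$, that is, $\langle w',u-\hat y\rangle+\frac\Lambda4\|u-\hat y\|^2\ge0$ for all $u\in C_K$. Subtracting this from (6) at $\hat y$ gives $\frac\Lambda4\|u-\hat y\|\le2\epsilon'$. Hence $R_\Lambda(\hat y)\le\epsilon$.

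Step 1 makes $O_\kappa(\mathcal B)$ calls. Step 2 makes $O_\kappa(\Lambda^2(1+\sigma^2/\epsilon^2))$ calls, which is $O_\kappa(\mathcal B)$ because $\Lambda^6\le\Delta/\epsilon^2$. ∎

## 4 Complexity Theory

We first describe a general way to hide a sequence of indices in a quadratic. We then give two constructions in which every approximately stationary point exposes the end of that sequence. The instances are normalized here and rescaled at the end of the section.

**Smoothing.** Let $H$ be a maximum of finitely many affine *pieces*, and let
$$h(x)=\min_y\ H(y)+\tfrac1{2\mu}\|x-y\|^2$$
be its Moreau envelope. It is standard that $h$ is convex and that $\nabla h$ is $1/\mu$-Lipschitz. The minimizer is $y=x-\mu\nabla h(x)$. A piece is *active* if it attains $H(y)$, and $\nabla h(x)$ is a convex combination of the slopes of the active pieces.

**Lemma 4.**

1. Deleting inactive pieces changes neither $h(x)$ nor $\nabla h(x)$.
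2. If $H'$ is another such maximum and $0\le H'-H\le2$, then the envelopes satisfy $|h'-h|\le2$ and $\|\nabla h'-\nabla h\|^2\le2/\mu$.

*Proof.* Part 1 holds because $y$ still satisfies the optimality condition. For part 2, let $y$ and $y'$ be the two minimizers. Adding the two strong convexity inequalities gives $\|y-y'\|^2/\mu\le(H'-H)(y)-(H'-H)(y')\le2$. ∎

**Hidden Chains.** Let $T\ge3$ and $m=K+T-1\le n$. Every feasible point then has at least $T-1$ zeros in $[m]$. Let $b$ and $x^0$ be the indicator vectors of $[m]$ and $[K]$. For $\zeta>0$, put
$$d(x)=\|(x-b)_{[m]}\|,\qquad D(x)=\{j\in[m]:|x_j-1|>\zeta\}.$$

**Definition 3.** A *$\zeta$-chain on $X\subseteq\mathbb R^n$* assigns two functions $h_0,h_1$ to each tuple $\mathbf i=(i_1,\dots,i_T)$ of distinct indices in $[m]$. They are convex, depend only on $x_{[m]}$, have Lipschitz gradients, and satisfy the following conditions.

- **(C1)** $|h_1(b)|\le2T$, $\ \|\nabla h_1\|\le3\sqrt T$, $\ |h_1-h_0|\le2$ and $\|\nabla h_1-\nabla h_0\|\le4$.
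- **(C2)** Let $0\le k<T$ and $\theta\in\{0,1\}$. When $x\in X$ and $i_{k+1},\dots,i_T\notin D(x)$, the pair $(h_\theta(x),\nabla h_\theta(x))$ is determined by $x$ and $i_1,\dots,i_{k+\theta}$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $A\ge1$, let $\chi(x)=\chi_0\big(d(x)/(A\sqrt T)\big)$. Given a chain, a number $\beta$ with $0<|\beta|\le1$, and $\xi\sim\text{Bernoulli}(p)$, define
$$F(x,\xi)=\tfrac12\|x-b\|^2+\beta\chi(x)\Big[h_0(x)+\frac\xi p\big(h_1(x)-h_0(x)\big)\Big].\tag{8}$$
Then $f(x)=\frac12\|x-b\|^2+\beta\chi(x)h_1(x)$.

**Lemma 5.** For every $\omega>0$ there is an $A$, depending only on $\omega$, with the following properties.

1. Almost everywhere, $\|\nabla^2f-I-\beta\chi\nabla^2h_1\|\le|\beta|\omega$.
2. The variance of $\nabla F(x,\xi)$ is at most $25\beta^2(1-p)/p$.
3. If $\bar L\ge1$, $\bar L\epsilon\le1/2$ and $R_{\bar L}(x)\le\epsilon$, then $d(x)<A\sqrt T$. In particular, $\chi=1$ near $x$.

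*Proof.* For an absolute constant $C$, we have $\|\nabla\chi\|\le C/(A\sqrt T)$ and $\|\nabla^2\chi\|\le C/(A^2T)$. By (C1), $|h_1|\le8AT$ on the support of $\chi$. With $C_0=3+8C$, the product rule gives
$$\|\nabla(\chi h_1)\|\le C_0\sqrt T,\qquad\|\nabla^2(\chi h_1)-\chi\nabla^2h_1\|\le14C/A,\qquad\|\nabla(\chi(h_1-h_0))\|\le4+2C/A.$$
Parts 1 and 2 follow for large $A$.

For part 3, take $U$ and $z$ from Lemma 1, and let $w=\beta\nabla(\chi h_1)(x)$. Then $\nabla f(x)=x-b+w$ and $z=(\bar L-1)x+b-w$. We claim that $|[m]\setminus U|\le4C_0^2T$.

If $U\subseteq[m]$, this set has $T-1$ elements. Otherwise some $i\in U$ exceeds $m$, so $\nabla_if(x)=x_i$ and $|z_i|\le(\bar L-1)\epsilon$. By (3), each $j\in[m]\setminus U$ then has
$$w_j=1+(\bar L-1)x_j-z_j\ge1-\bar L\epsilon\ge\tfrac12.$$
The claim follows from $\|w\|\le C_0\sqrt T$.

Splitting $[m]$ along $U$ gives $d(x)\le(\epsilon+C_0\sqrt T)+(\epsilon+2C_0\sqrt T)$. It suffices to take $A>3C_0+1$. ∎

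Since $\nabla f$ is locally Lipschitz, the almost-everywhere bounds in part 1 give global smoothness and strong convexity constants. Call $x$ *terminal* if $d(x)<2A\sqrt T$ and $D(x)$ contains $i_{T-1}$ or $i_T$.

**Lemma 6.** Suppose a method queries (8) only in $X$ and makes $N\le(T-1)/(4p)$ calls. If $K\ge16A^2T^2(N+1)/\zeta^2$, then for some $\mathbf i$ its output is terminal with probability at most $1/2$.

*Proof.* Draw $\mathbf i$ uniformly. Let $k_l=\xi_1+\dots+\xi_l$, with $k_0=0$. By Markov's inequality, $k_N\ge T-1$ has probability at most $1/4$. Fix samples with $k_N\le T-2$, and fix the method's internal randomness.

We define a simulated run with queries $\tilde x^1,\dots,\tilde x^N$ and output $\tilde x^{N+1}$. If $d(\tilde x^l)\ge2A\sqrt T$, we answer with the quadratic part of (8). Otherwise we answer with (8), evaluated through the functions provided by (C2) for $k=k_{l-1}$, extended by zero where they are undefined. When $\xi_l=0$, only $h_0$ is needed. By induction, $\tilde x^l$ depends only on $i_1,\dots,i_{k_{l-1}}$.

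Call $l$ *bad* if $d(\tilde x^l)<2A\sqrt T$ and $i_s\in D(\tilde x^l)$ for some $s>k_{l-1}$. The first condition implies $|D(\tilde x^l)|\le4A^2T/\zeta^2$. Given $i_1,\dots,i_{k_{l-1}}$, each later index is uniform on at least $K$ values. So $l$ is bad with probability at most $4A^2T^2/(\zeta^2K)$, and some $l\le N+1$ is bad with probability at most $1/4$.

If no $l$ is bad, all simulated answers are correct. The real and simulated runs then coincide, and the output is not terminal. Averaging over $\mathbf i$ completes the proof. ∎

**A Chain for Large Constants.** In this construction, minimizing over any support of size $K$ drives one of its entries to zero. This defeats every stationarity constant until the whole sequence has been found.

Let $J=[m]\setminus\{i_1,\dots,i_T\}$. For $0\le t\le T$ and $O\subseteq J$ with $t+|O|\le T$, define on $\mathbb R^m$
$$P_{t,O}(y)=\sum_{s\le t}\big(y_{i_s}+\tfrac14\big)+\sum_{j\in O}3\big(\tfrac78-y_j\big).\tag{9}$$
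Let $H_1$ be the maximum of these pieces. Let $H_0$ be their maximum after subtracting $2$ from those with $t+|O|=T$. Let $h_1$ and $h_0$ be the envelopes with $\mu=1/8$. The gradient $v$ of either envelope has $v_{i_s}\in[0,1]$ and $v_j\in[-3,0]$ for $j\in J$, and the minimizer is $y=x_{[m]}-v/8$.

**Lemma 7.** These functions form a $\frac1{16}$-chain on $C_K$. For $\beta=1$, we have $f(x^0)-\min_{C_K}f\le4T$. If also $\bar L\ge1$ and $\bar L\epsilon\le1/20$, then every $x\in C_K$ with $R_{\bar L}(x)\le\epsilon$ is terminal.

*Proof.* The slopes have norm at most $3\sqrt T$. Also $h_1\ge0$ and $h_1(b)\le H_1(b)=5T/4$. Together with Lemma 4, this gives (C1). The gap bound follows from $f\ge0$ and $f(x^0)\le T/2+21T/8$.

*Condition (C2).* Let $x\in C_K$ and $i_{k+1},\dots,i_T\notin D(x)$, and let $(t,O)$ be active for $H_\theta$. If $j\in O\setminus D(x)$, then $y_j\ge15/16$, and deleting $j$ gives a larger piece. So $O\subseteq D(x)$.

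Suppose $t>k+\theta$. The term of $i_t$ in (9) is then at most $21/16$. If $\theta=0$ and $t+|O|=T$, deleting this term removes the deduction of $2$ and gives a larger piece. Hence $t+|O|\le T-1+\theta$, and so $|O|\le T-2-k$.

Since $x$ has at least $T-1-k$ zeros in $J$, some $j\in J\setminus O$ has $x_j=0$. Then $y_j\le3/8$, and the term of $j$ is at least $3/2$. Replacing $i_t$ by $j$ gives a larger piece, a contradiction.

Thus all active pieces satisfy $t\le k+\theta$ and $O\subseteq D(x)\setminus\{i_1,\dots,i_k\}$. The latter set is contained in $J$, so this subfamily is determined by $x$ and $i_1,\dots,i_{k+\theta}$. Lemma 4 gives (C2).

*Stationary points.* Let $R_{\bar L}(x)\le\epsilon$, and take $U$ and $z$ from Lemma 1. By Lemma 5, $\nabla f(x)=x-b+\nabla h_1(x)$. Put $Z=J\setminus U$. From (3), the terms of (9) behave as follows.

- Each $x_{i_s}$ lies in $[-\epsilon,1+\epsilon]$, so the term of $i_s$ lies in $(0,1.3]$.
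- For $j\in Z$ we have $y_j\le\epsilon+3/8$, so the term of $j$ is at least $1.35$.
- For $j\in J\cap U$ we have $y_j\ge x_j\ge1-\epsilon$, so the term of $j$ is negative.

If $|Z|<T$, the only active piece is therefore $(T-|Z|,Z)$. In that case
$$\nabla_{i_s}f(x)=x_{i_s}\qquad\text{for all }s\le T-|Z|.\tag{10}$$

We claim that some $i\in U$ has $\nabla_if(x)=x_i$. Any $i\in U$ with $i>m$ has this property. If $U\subseteq[m]$, then $|Z|\le T-1$, and exactly $T-1-|Z|$ of the indices $i_s$ lie outside $U$. So one of the indices in (10) lies in $U$.

For this $i$, we have $|z_i|\le(\bar L-1)\epsilon\le1/20$. Any $j\in Z$ would have $z_j=(\bar L-1)x_j+1-v_j\ge1-\epsilon$, contradicting (3). Hence $Z=\emptyset$. Now (10) and (3) give $|x_{i_T}|\le\epsilon$, whether or not $i_T\in U$. So $x$ is terminal. ∎

**Remark 2.** With $\epsilon=0$, the proof shows that the indicator vector of $J$ is the only basic feasible point, and that it is the unconstrained minimizer of $f$. The instance has no spurious stationary points, and unconstrained gradient descent solves it at a linear rate. It is hard only for methods that remain feasible.

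**A Chain for Unrestricted Queries.** In this construction, removing one hidden index from the support shrinks the entry at the next one. Let $0<\nu\le1/4$ and $\gamma=\nu^2/4$. For $y\in\mathbb R^T$ and $1\le t\le T$, set
$$S_t=\sum_{s<t}\big((1-\nu)y_s-\gamma\big),\qquad P_t=S_t+(1-2\nu)y_t,\qquad Q_t^\theta=S_t+1-2\theta.$$
Let $H_\theta=\max_t\max\{P_t,Q_t^\theta\}$. Let $h_\theta(x)$ be its envelope with $\mu=1$, evaluated at $u=(1-x_{i_s})_{s\le T}$. The gradient $v$ with respect to $u$ lies in $[0,1-\nu]^T$, and the minimizer is $y=u-v$. We will use the identities
$$P_{t+1}-P_t=\nu y_t+(1-2\nu)y_{t+1}-\gamma,\qquad Q^\theta_{t+1}-Q^\theta_t=(1-\nu)y_t-\gamma.\tag{11}$$

**Lemma 8.** These functions form a $\gamma$-chain on $\mathbb R^n$. For $\beta=-\rho$ with $0<\rho<1$, we have $f(x^0)-\min_{C_K}f\le2\rho T$. Let $v_*=\min\{1-2\nu,\ \gamma/(1-\rho)\}$. If $1\le\bar L\le1/(2\gamma)$ and
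$$\bar L(1-\rho v_*)+2(\bar L-1)\gamma<1,\tag{12}$$
then every $x\in C_K$ with $R_{\bar L}(x)\le\gamma$ is terminal.

*Proof.* The slopes have norm at most $\sqrt T$, and $0\le H_0-H_1\le2$. Also $-1\le h_1(x)\le\|u\|_1\le\sqrt T\,d(x)$. This gives (C1).

On $C_K$ we have $d(x)^2\ge T-1$, so
$$f(x)\ge\tfrac12d(x)^2-\tfrac\rho2\big(T+d(x)^2\big)\ge\tfrac{T-1}2-\rho T.$$
The gap bound follows, since $f(x^0)\le(T-1)/2+\rho$.

*Condition (C2).* If $i_{k+1},\dots,i_T\notin D(x)$, then $y_s\le u_s\le\gamma$ for $s>k$. Both differences in (11) are negative for $t>k$, so no piece with index above $k+1$ is active. Moreover $P_{k+1}<Q^0_{k+1}$. The remaining pieces of $H_\theta$ involve only $y_1,\dots,y_{k+\theta}$, and Lemma 4 applies.

*Stationary points.* Suppose $R_{\bar L}(x)\le\gamma$ and $x$ is not terminal. Take $U$ and $z$ from Lemma 1. By Lemma 5, $\chi=1$ near $x$. Thus $i_{T-1},i_T\notin D(x)$, and both indices lie in $U$.

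Since $|[m]\setminus U|\ge T-1$, some $j\in[m]\setminus U$ is not among the $i_s$. It satisfies
$$z_j=(\bar L-1)x_j+1\ge1-(\bar L-1)\gamma.\tag{13}$$
We have $\nabla_{i_s}f(x)=\rho v_s-u_s$, so (3) gives
$$y_s\ge-(1-\rho)v_s-\gamma\quad(i_s\in U),\qquad y_s\ge\nu-\gamma>0\quad(i_s\notin U).\tag{14}$$
In particular $y_s>-1$ for all $s$, and no $Q^1_t$ is active.

Let $t$ be the least index for which $P_t$ is active. Then $v_t\ge1-2\nu$. If $i_t\notin U$, then $t<T$ and $\nu y_t\ge3\gamma$. Since $P_{t+1}\le P_t$, identity (11) gives $y_{t+1}\le-2\gamma$. By (14), it follows that $i_{t+1}\in U$ and $(1-\rho)v_{t+1}\ge\gamma$.

In either case some $i_s\in U$ has $v_s\ge v_*$. For this index,
$$|z_{i_s}|=\big|\bar L(1-\rho v_s)+(\bar L-1)\nabla_{i_s}f(x)\big|\le\bar L(1-\rho v_*)+(\bar L-1)\gamma.$$
By (12) and (13), $|z_{i_s}|<z_j$, which contradicts (3). ∎

**Main Results.** In both theorems, $c>0$ is an absolute constant and $\mathcal B$ is given by (2).

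**Theorem 1.** For every $\kappa\ge10$ there is a constant $C_\kappa$ with the following property. If $\bar L>L$, $\sigma\ge0$ and $0<\epsilon^2\le cL\Delta/\Lambda^6$, then
$$c\,\mathcal B\le N_{\rm feas}\le C_\kappa\,\mathcal B.$$

**Theorem 2.** Let $\sigma\ge0$. In parts 1 and 2, assume $\Lambda>1$ and $0<\epsilon^2\le cL\Delta/\Lambda^6$.

1. If $\Lambda\le1+2^{-11}$ and $\kappa\ge1+700(\Lambda-1)$, then $N_{\rm all}\ge c\,\mathcal B$.
2. If $\kappa\ge81\Lambda^2$, then $N_{\rm all}\ge c\,\Lambda^{-4}\mathcal B\ge c\,\kappa^{-2}\mathcal B$.
3. If $\bar L=L$, then $N_{\rm all}=\infty$ for all $\kappa>1$, $\Delta>0$ and $\epsilon>0$.

*Proof of Theorems 1 and 2.* The upper bound is Proposition 1. For the lower bounds we rescale (8).

Suppose that $f$ has an $L_0$-Lipschitz gradient and initial gap at most $4|\beta|T$. Suppose also that every point with $R_{\Lambda L_0}\le\epsilon_0$ is terminal. Put $\alpha=L_0\epsilon/(L\epsilon_0)$ and consider the instance
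$$\tilde F(x,\xi)=\frac{L\alpha^2}{L_0}F(x/\alpha,\xi),\qquad\tilde x^0=\alpha x^0.$$
Its mean has an $L$-Lipschitz gradient and the same condition number as $f$. Its gradients are those of $F$ multiplied by $\epsilon/\epsilon_0$, and its residual at $x$ is $(\epsilon/\epsilon_0)R_{\Lambda L_0}(x/\alpha)$. The gap and variance requirements of Assumption 1 hold if we choose
$$T=\Big\lfloor\frac{\epsilon_0^2L\Delta}{4|\beta|L_0\epsilon^2}\Big\rfloor,\qquad\frac1p=1+\frac{\epsilon_0^2\sigma^2}{25\beta^2\epsilon^2}.$$
Provided $T\ge3$, Lemma 6 shows that a successful method querying in $X$ needs more than
$$\frac{T-1}{4p}\ \ge\ \frac{\epsilon_0^2L\Delta}{32|\beta|L_0\epsilon^2}\Big(1+\frac{\epsilon_0^2\sigma^2}{25\beta^2\epsilon^2}\Big)\tag{15}$$
calls. We apply this in three cases. In each of them, $\epsilon^2\le cL\Delta/\Lambda^6$ ensures $T\ge3$ when $c$ is small enough.

*Case 1: $1\le\Lambda\le1+\tau$, where $0<\tau\le2^{-11}$.* Use Lemma 8 with
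$$\nu=\tfrac14,\qquad\epsilon_0=\gamma=\tfrac1{64},\qquad\rho=512\tau,\qquad\omega=\tfrac1{512}.$$
By Lemma 5, the eigenvalues of $\nabla^2f$ lie in $[1-513\tau,\,1+\tau]$. So we may take $L_0=1+\tau$, and the condition number is at most $1+700\tau<2$. Since $\Lambda L_0\le1+3\tau$ and $\rho v_*\ge8\tau$, the left side of (12) is at most $(1+3\tau)(1-8\tau)+6\tau/64<1$.

For $\tau=\Lambda-1$, the bound (15) is at least $c\mathcal B$. This proves Theorem 2(1), and also Theorems 1 and 2(2) for $\Lambda\le1+2^{-11}$. For $\Lambda=1$ and any $\epsilon>0$, letting $\tau\to0$ sends $T$ to infinity and the condition number to $1$. This proves Theorem 2(3).

*Case 2: $\Lambda>1+2^{-11}$, feasible methods.* Use Lemma 7 with $\beta=1$ and $\omega=1/11$. The eigenvalues lie in $[10/11,\,100/11]$, so $L_0=100/11$ and the condition number is at most $10$. Take $\epsilon_0=1/(200\Lambda)$, so that $\Lambda L_0\epsilon_0\le1/20$. Since $\Lambda-1$ is now comparable to $\Lambda$, the bound (15) is at least $c\mathcal B$. This completes Theorem 1.

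*Case 3: $\Lambda>1+2^{-11}$, unrestricted methods.* Use Lemma 8 with
$$\nu=\frac1{4\Lambda},\qquad\epsilon_0=\gamma=\frac1{64\Lambda^2},\qquad\rho=1-\gamma,\qquad\omega=\frac\gamma8.$$
The eigenvalues lie in $[7\gamma/8,\,1+\gamma/8]$, so $L_0=1+\gamma/8\le1.002$ and the condition number is at most $81\Lambda^2$. Here $v_*=1-2\nu$. The left side of (12) is at most $\Lambda L_0(2\nu+3\gamma)\le1.002\cdot35/64<1$. The bound (15) is at least $c\Lambda^{-4}\mathcal B$, which completes Theorem 2(2). ∎

**Remark 3.** The lower bound of Theorem 1 holds for every $K\ge CT^3/p$ and every $n\ge2K$, where $C$ is absolute. It therefore covers arbitrarily small ratios $K/n$. When $\sigma=0$, the oracle returns exact values and gradients. When $\sigma>0$, the sample functions $F(\cdot,\xi)$ need not be convex or $L$-smooth. This is consistent with the $O(\epsilon^{-3})$ variance-reduced bound of [14], which assumes that each sample function is $L$-smooth.

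## 5 Conclusions

We have determined how far the unspecified stationarity constant of [5] can be improved with a given sample budget. For feasible methods, a fixed bound $\kappa\ge10$ on the condition number, and small $\epsilon$, the dimension-free cost of reaching $R_{\bar L}\le\epsilon$ is given by (2) for every $\bar L>L$. The constant can be brought arbitrarily close to $L$, at a cost in the noise term that is cubic in $1/(\Lambda-1)$. No dimension-free budget reaches $L$ itself.

These statements concern the fixed-point residual, and we do not claim the same dependence on $\bar L$ for other measures of stationarity. We have not determined the sharp dependence on $\kappa$ or the complexity for small $K$. The complexity of unrestricted methods when $\Lambda$ is much larger than $\sqrt\kappa$ also remains open.
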